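# Speed Scaling with a Solar Cell and a Battery that Recovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a processor with power function $s^\alpha$, for a fixed $\alpha>1$, that is fed by a solar cell through a battery and must complete jobs with integer release times and deadlines. For an ideal battery, Bansal, Chan and Pruhs showed that the energy optimal schedule YDS and the online algorithm BKP need a recharge rate within a constant factor of the minimum. We ask whether this remains true for a battery that recovers while it rests, as in the linear diffusion model of Rakhmatov and Vrudhula. Let $\tau$ be the recovery time. We show that YDS and BKP both lose a factor of $\Theta(\log\tau)$. We show that the optimal competitive ratio, deterministic or randomized, is $\Theta(\sqrt{\log\tau})$. In contrast, we show that YDS remains 2-approximate if the battery merely leaks in proportion to its charge. This implies that YDS is 2-approximate for maximum temperature under Newton's law of cooling, which is tight.

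## 1 Introduction

The algorithmic study of speed scaling began with Yao, Demers and Shenker [12], who asked how to meet the deadlines of a set of jobs with the least energy. Bansal, Chan and Pruhs [3] added a solar cell, and asked instead for the least recharge rate that keeps the battery from running out. They found that the two objectives nearly agree. Algorithms designed to save energy need only a constant factor more than the optimal recharge rate.

The battery in [3] is ideal, in that its state depends only on how much energy has gone in and out. An electrochemical cell also remembers when this happened. A burst of current depletes the region near an electrode, and the cell can fail while it still holds plenty of charge. If it is left to rest, diffusion refills that region. This *recovery effect* is the starting point of the engineering literature on battery-aware voltage scaling [10, 11, 13].

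In this paper we ask whether the conclusion of [3] survives the recovery effect. It does not, and we determine up to constant factors how much is lost, both by the standard algorithms and by the best online algorithm.

### 1.1 Related Results

For total energy, the schedule YDS is optimal [12], and the online algorithms AVR [12], OA and BKP [4], and qOA [2] are $O(1)$-competitive for fixed $\alpha$. For maximum temperature under Newton's law, [4] shows that YDS is a 20-approximation, and we know of no better published bound.

For the recharge rate with an ideal battery, [3] shows that YDS is exactly 2-approximate and that BKP is $4(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$-competitive. Barcelo et al. [5] give a combinatorial offline algorithm for well-separated discrete speeds. Recent work on non-preemptive scheduling with solar power [6, 7] treats limited capacity and conversion losses.

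The diffusion model is due to Rakhmatov and Vrudhula [10]. Voltage scaling heuristics for it appear in [11, 13]. We are not aware of an earlier competitive analysis of speed scaling in this model.

### 1.2 Our Results

Sections 3 to 5 concern a diffusion battery with recovery time $\tau$, as defined in Section 1.3. In Section 3 we show that the worst-case ratios of YDS and BKP are both $\Theta(\log\tau)$.

In Section 4 we give an $O(\sqrt{\log\tau})$-competitive online algorithm. It groups jobs into batches, does a small quota of each batch at once, and postpones everything else until just before its deadline. In Section 5 we show that every online algorithm is $\Omega(\sqrt{\log\tau})$-competitive, even if it is randomized and is told a feasible recharge rate in advance.

In Section 6 we show that leakage, unlike recovery, leaves the factor 2 of [3] intact. As a consequence, the factor 20 for temperature can be replaced by the tight factor 2.

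The square root arises as follows. A diffusion battery is sensitive to about $\log\tau$ time scales, and a schedule that spreads its work evenly can be made to strain all of them at the same moment. By postponing work, an algorithm can cut this avoidable strain by a factor $n$ on every scale. In return, the unavoidable strain grows by a factor $n$. The best balance between $(\log\tau)/n$ and $n$ is $\sqrt{\log\tau}$.

### 1.3 Formal Problem Statement

An instance is a finite set of jobs. Job $j$ has a real size $w_j>0$ and a *window* $[r_j,d_j]$ with integer endpoints $0\le r_j<d_j$. A schedule must complete each job within its window, and preemption is allowed. At speed $s$ the processor draws power $s^\alpha$. An online algorithm learns of a job at its release time.

A battery is described by a nonincreasing *kernel* $k$. Drawing a unit of energy lowers the energy available $u$ time units later by $k(u)$, and charging has the opposite effect. As in [3], the battery starts empty, has no capacity limit, and is charged at a constant rate $R$. For a schedule with speed $s(t)$, define
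$$K(T)=\int_0^T k(u)\,du,\qquad Q_s(T)=\int_0^T k(T-t)\,s(t)^\alpha\,dt .$$
We call $Q_s(T)$ the *load* at time $T$. The available energy is $RK(T)-Q_s(T)$, and it must never be negative. So the recharge rate that the schedule needs is
$$R(s)=\sup_{T>0} Q_s(T)/K(T).$$
Let $R^*$ be the infimum of $R(s)$ over all schedules. An algorithm is $c$-approximate, or $c$-competitive if it is online, if it always has $R(s)\le cR^*$. A randomized algorithm must always meet the deadlines, and is charged the expectation of $R(s)$.

The ideal battery of [3] has $k=1$. A *leaky battery* has $k(u)=e^{-\kappa u}$ with $\kappa>0$. A *diffusion battery* with exponent $\gamma\in(0,1)$ and recovery time $\tau\ge4$ has
$$k(u)=\min(u,\tau)^{-\gamma}.$$
All hidden constants depend only on $\alpha$ and $\gamma$.

The kernel of [10] is $1+2\sum_{m\ge1}e^{-m^2u/\tau}$. Comparing the sum with an integral shows that it lies between $1/2$ and $3$ times $\sqrt\tau\,\min(u,\tau)^{-1/2}$. Scaling a kernel does not change $R(s)$, and perturbing it by a bounded factor changes $R(s)$ by a bounded factor. Our bounds for $\gamma=1/2$ therefore hold for that kernel as well.

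## 2 Preliminaries

We collect the facts that we need about the two standard algorithms, the load, and the maximal function. Until Section 6, $k$ is a diffusion kernel. Speeds are zero at negative times. For an interval $I$, let $w(I)$ be the total size of the jobs whose windows lie in $I$.

**The algorithms YDS and BKP.** YDS minimizes total energy. It runs each job at a single speed, and the processor is at least that fast throughout the job's window [12, 3]. Hence, if $I$ is a maximal interval on which the speed is at least (or above) some positive value, every job run in $I$ has its window in $I$.

The speed of BKP at time $t$ is the maximum over $t'>t$ of $W/(t'-t)$. Here $W$ is the total size of the jobs released by $t$ whose windows lie in $[t-(e-1)(t'-t),\,t']$.

It follows that for both algorithms, at every time $t$,
$$s(t)\le e\cdot w(I)/|I|\quad\text{for some interval } I\ni t. \tag{1}$$

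**The load.** The kernel satisfies
$$k(u)\le (x/u)^\gamma k(x)\ \text{ for }u\le x,\qquad xk(x)\le K(x)\le \frac{xk(x)}{1-\gamma}. \tag{2}$$
Since $K$ is concave and $K(0)=0$, it is subadditive, and $K(cx)\le cK(x)$ for $c\ge1$. Put
$$\beta=\alpha-1+\gamma .$$
The *level* of $w$ units of work in an interval of length $x$ is $w^\alpha/x^\beta$. The next two lemmas relate level to load.

**Lemma 1.** *If a schedule does work $w$ in an interval of length $x$ inside $[T-z,T]$, then this interval contributes at least $w^\alpha x^{1-\alpha}k(z)$ to the load at $T$. In particular, a schedule with $R(s)\le R$ does at most $(RK(b)x^\beta)^{1/\alpha}$ work in an interval of length $x\le\tau$ that ends by time $b$.*

*Proof.* By convexity, the energy used in the interval is at least $w^\alpha x^{1-\alpha}$, and all of it has weight at least $k(z)$. For the second claim, let $T$ be the end of the interval and let $z=x$. □

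**Lemma 2.** *(a) Work of level $\ell$, run at constant speed in an interval of length at most $\tau$, contributes at most $\ell/(1-\gamma)$ to the load at any time.*

*(b) Let $S_1,S_2,\dots$ be intervals of length at most $\tau$, listed from left to right. Suppose that $|S_{i+1}|\ge2|S_i|$, and that the gap between $S_i$ and $S_{i+1}$ is at least $|S_{i+1}|/2$. If each $S_i$ holds work of level at most $\ell$, run at constant speed, then together they contribute $O(\ell)$ to the load at any time.*

*Proof.* In (a), the contribution is at most $(w/x)^\alpha K(x)=\ell/(1-\gamma)$.

For (b), fix $T$ and let $S_j$ be the last interval that starts before $T$. It contributes $O(\ell)$ by (a). An earlier interval $S_i$ uses energy at most $\ell|S_i|^\gamma$ and ends at least $|S_j|/2$ before $T$. So it contributes at most $\ell(2|S_i|/|S_j|)^\gamma$. These bounds decay geometrically in $j-i$. □

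**The maximal function.** For $f\ge0$, let $\langle f\rangle_U$ be the average of $f$ over an interval $U$. Let $Mf(t)$ be the supremum of $\langle f\rangle_U$ over open intervals $U\ni t$. We use Muckenhoupt's theorem [9]: if $\nu>1$ and a weight $\sigma$ on $\mathbb R$ satisfies $\langle\sigma\rangle_U\langle\sigma^{-1/(\nu-1)}\rangle_U^{\nu-1}\le A$ for all intervals $U$, then
$$\int (Mf)^\nu\sigma\le C(\nu,A)\int f^\nu\sigma .$$

For a fixed time $T$, write
$$p=\frac{\alpha}{\alpha-1},\qquad \omega(t)=k(|T-t|),\qquad v=\omega^{1-p}.$$
Let $U$ be an interval whose farthest point from $T$ is at distance $z$, so that $\inf_U\omega=k(z)$. If $|U|\le z/2$, then $\omega\le k(z/2)\le2k(z)$ on $U$. Otherwise $\langle\omega\rangle_U\le 4K(z)/z$. In both cases, by (2),
$$\langle\omega\rangle_U\le \frac{4}{1-\gamma}\,k(z)=\frac{4}{1-\gamma}\inf_U\omega. \tag{3}$$
This gives Muckenhoupt's condition for $(\sigma,\nu)=(\omega,\alpha)$ and for $(\sigma,\nu)=(v,p)$. Hence, uniformly in $T$ and $\tau$,
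$$\int (Mf)^\alpha\omega=O\Big(\int f^\alpha\omega\Big),\qquad \int (Mf)^p v=O\Big(\int f^p v\Big). \tag{4}$$

## 3 Performance of YDS and BKP

In this section we show that the standard algorithms can incur a load comparable to the optimal one on every time scale at once, and that nothing worse can happen.

**Theorem 1.** *For a diffusion battery, the approximation ratio of YDS and the competitive ratio of BKP are both $\Theta(\log\tau)$.*

*Proof.* We begin with the lower bound. Let $m=\lfloor\log_4\tau\rfloor$ and $T=4^m$. For $i=1,\dots,m$, job $i$ has window $[T-4^i,T+4^i]$ and size $w_i=4^{i\beta/\alpha}$. Consider the schedule that runs job $i$ at constant speed in $[T+4^i/2,\,T+4^i]$, where it has level $2^\beta$. Its load is zero before $T$ and is always $O(1)$ by Lemma 2(b). Thus $R^*=O(1/K(T))$.

During $[T-4^i,T]$, both algorithms have speed at least $w_i/(2\cdot4^i)$ as long as job $i$ is unfinished. For BKP this follows by taking $t'=T+4^i$. So both do at least $3w_i/8$ work in $[T-4^i,T-4^{i-1}]$. By Lemma 1, each of these $m$ intervals contributes at least $(3/8)^\alpha$ to the load at $T$. Hence $R(s)=\Omega(m)R^*$.

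For the upper bound, let $s^*$ be any schedule and let $R=R(s^*)$. Fix $T$. For each $t<T$ with $s(t)>0$, choose an interval $I$ as in (1). It contains a window, so $|I|\ge1$. We divide these times into three kinds.

First, consider the times $t\le T-\tau$. The energy that $s^*$ uses up to any time $x$ is at most $RK(x)/k(x)\le Rx/(1-\gamma)$. So $s^*$ needs rate $O(R)$ with an ideal battery. By the results of [3] quoted in Section 1.1, both algorithms use energy $O(RT)$ up to time $T$. These times therefore contribute $O(\tau^{-\gamma}RT)=O(RK(T))$.

Second, consider the remaining times for which $I$ ends by $T$. Here $s(t)\le e\,Mf(t)$, where $f$ is $s^*$ restricted to $[0,T]$. By (4), they contribute $O(Q_{s^*}(T))=O(RK(T))$.

Finally, suppose that $t>T-\tau$ and that $I$ ends at a time $b>T$. Then $|I|\ge\max(1,T-t)$ and $K(b)\le K(T)+K(|I|)$. Lemma 1 and (2) give
$$\Big(\frac{w(I)}{|I|}\Big)^\alpha\le\frac{RK(b)}{|I|\,k(|I|)}=O\Big(R+\frac{RK(T)}{K(\max(1,T-t))}\Big).$$
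Since $\int_0^\tau k(u)/K(\max(1,u))\,du=1+(1-\gamma)\ln\tau$, these times contribute $O(\log\tau)RK(T)$. □

## 4 An Online Algorithm

We first assume that the algorithm is given a number $R$ such that some schedule OPT, with speed $s^*$, has $R(s^*)\le R$. This assumption is removed at the end of the section.

**The algorithm EL (early or late).** Let $\lambda=(\log_2\tau)^{-1/(2\beta)}\le1$. The *class* of job $j$ is the power of two $y\ge1/4$ with $4y\le d_j-r_j<8y$. For each class $y$ and each positive multiple $a$ of $y$, the jobs of class $y$ released in $[a-y,a)$ form a *batch* $B$. Their windows contain $[a,a+3y]$ and lie in $I_B=[a-y,a+8y]$. The *quota* of $B$ is
$$q_B=\big(R\,K(a+8y)\,(\lambda y)^\beta\big)^{1/\alpha}\ \text{ if } y\le\tau,\qquad q_B=\infty\ \text{ if } y>\tau .$$

At time $a$, EL sorts the batch by increasing deadline. The first $q_B$ units of work, or all of it if there is less, are *early*. The rest is *late*. One job may be cut into an early piece and a late piece.

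- The early work is spread evenly over $[a,a+y]$.
- A late piece with deadline $d$ is spread evenly over $[d-\lambda y,d]$.

As in AVR [12], the speed of the processor is the sum of the rates of all pieces. Each piece is placed inside its window and no earlier than $a$, so EL is online and meets all deadlines.

Fix a time $T$. Call a batch *closed* if $a+8y\le T$, and *open* if $a<T<a+8y$. Up to time $T$, the speed of EL is $g+h$, where

- $g$ is the total rate of the early work of closed batches and of all late pieces that start before $T$;
- $h$ is the total rate of the early work of open batches.

The quota is chosen so that the work in $g$ is matched by work that OPT has already done.

**Lemma 3.** *For each batch $B$, the total size of the pieces of $B$ counted in $g$ is at most the work that OPT does on $B$ before $T$.*

*Proof.* If $B$ is closed, then OPT has finished it. Otherwise only late pieces are counted. Suppose that there are some, so that $y\le\tau$. Let $W$ be their total size and $d$ their latest deadline.

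The early work precedes them in deadline order. So the jobs of $B$ with deadline at most $d$ have total size at least $q_B+W$. We have $d<T+\lambda y$ and $d<a+8y$. By Lemma 1, OPT does at most $q_B$ work on these jobs after $T$. It therefore does at least $W$ before $T$. □

EL may run this work at other times than OPT, and in a much shorter interval. The next lemma bounds the cost. For total energy, shrinking windows by a factor $\mu$ is known to cost a factor $\mu^{1-\alpha}$ (see, e.g., [1]). For the load, we combine duality with the standard change of aperture argument for maximal functions [8].

**Lemma 4.** *Let $0<\mu\le1$. For each $B$ in a finite index set, let $f_B\ge0$ be supported on an interval $I_B$. Let $g_B$ be the total rate of finitely many pieces of work, each spread evenly over a subinterval of $I_B$ of length at least $\mu|I_B|$. Suppose that $\int g_B\le\int f_B$ for all $B$. Then $f=\sum f_B$ and $g=\sum g_B$ satisfy*
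$$\int g^\alpha\omega=O(\mu^{-\beta})\int f^\alpha\omega .$$

*Proof.* Let $G=\int g^\alpha\omega$, which is finite, and let $\varphi=g^{\alpha-1}\omega$. Then $\varphi$ is integrable with bounded support, and $\int g\varphi=\int\varphi^pv=G$.

Let $M_\mu\varphi(t)$ be the supremum of $\langle\varphi\rangle_J$ over all open intervals $J\subseteq I$ with $t\in I$ and $|J|\ge\mu|I|$. A piece of size $w$ spread over $J$ adds $w\langle\varphi\rangle_J$ to $\int g_B\varphi$. Moreover, $\langle\varphi\rangle_J\le M_\mu\varphi$ throughout the interior of $I_B$. Hence $\int g_B\varphi\le\int f_B\,M_\mu\varphi$. Summing over $B$ and applying Hölder's inequality,
$$G\le\Big(\int f^\alpha\omega\Big)^{1/\alpha}\Big(\int (M_\mu\varphi)^p\,v\Big)^{1/p}. \tag{5}$$

We now compare $M_\mu\varphi$ with $M\varphi$. For $\eta>0$, the set $\{M\varphi>\eta\}$ is a disjoint union of bounded open intervals $U$. Let $U^*$ be the set of points within distance $|U|/\mu$ of $U$. If $M_\mu\varphi(t)>\eta$, then an interval $J$ that witnesses this lies in some $U$, and so $t\in U^*$.

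Let $z$ be the largest distance from $T$ to a point of $U$. By Jensen's inequality and (3),
$$\int_U v\ \ge\ |U|\,\langle\omega\rangle_U^{1-p}=\Omega\big(|U|\,k(z)^{1-p}\big).$$
The interval $U^*$ has length at most $3|U|/\mu$. Since $|U|\le2z$, it lies within distance $3z/\mu$ of $T$. By (2),
$$\int_{U^*}v\ \le\ \frac{3|U|}{\mu}\Big(\frac3\mu\Big)^{\gamma(p-1)}k(z)^{1-p}.$$
As $1+\gamma(p-1)=\beta(p-1)$, we get $\int_{U^*}v=O(\mu^{-\beta(p-1)})\int_Uv$.

Sum this over all $U$, and integrate against $p\eta^{p-1}d\eta$. Together with (4), this gives
$$\int (M_\mu\varphi)^pv=O(\mu^{-\beta(p-1)})\int (M\varphi)^pv=O(\mu^{-\beta(p-1)})\,G .$$
Substituting into (5) and using $(p-1)/p=1/\alpha$ proves the lemma. □

It remains to bound the early work of open batches, which OPT may not have started. Here we use the fact that the quota is small.

**Lemma 5.** $Q_h(T)=O(1+\lambda^\beta\log\tau)\,RK(T)$.

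*Proof.* Let $\rho_y$ be the largest rate of early work among the open batches of class $y$, or zero if there are none. The early intervals of these batches do not overlap, and they start after $T-8y$. So $h(T-u)\le\sum_{y>u/8}\rho_y$ for almost all $u>0$.

Let $\delta=(1-\gamma)/2$. Since the classes are powers of two, Hölder's inequality gives
$$h(T-u)^\alpha=O(u^{-\delta})\sum_{y>u/8}\rho_y^\alpha\, y^\delta .$$
By (2), $\int_0^{8y}u^{-\delta}k(u)\,du=O(y^{1-\delta}k(y))$. Therefore
$$Q_h(T)=O\Big(\sum_y\rho_y^\alpha\,y\,k(y)\Big). \tag{6}$$
An open batch has $y\le a<T$, and hence $a+8y<9T$.

If $y\le\tau$, the quota gives $\rho_y^\alpha\, yk(y)\le\lambda^\beta RK(9T)\le9\lambda^\beta RK(T)$. There are at most $\log_2\tau+3$ such classes.

If $y>\tau$ and $\rho_y>0$, then some open batch $B$ of class $y$ has size $\rho_yy$. OPT completes it within $I_B\subseteq[0,9T]$, and so spends energy at least $9^{1-\alpha}\rho_y^\alpha y$ on it. The kernel is everywhere at least $\tau^{-\gamma}=k(y)$. Thus the terms of (6) with $y>\tau$ sum to at most $9^{\alpha-1}Q_{s^*}(9T)\le9^\alpha RK(T)$. □

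We can now prove the upper bound.

**Theorem 2.** *For a diffusion battery, there is a deterministic $O(\sqrt{\log\tau})$-competitive online algorithm. It needs no advance knowledge of $R^*$.*

*Proof.* Suppose first that $R$ is given. Let $f_B(t)$ be the speed at which OPT works on batch $B$ at time $t\le T$, and let it be zero after $T$. By Lemma 3, we may apply Lemma 4 with $\mu=\lambda/9$. This gives
$$Q_g(T)=O(\lambda^{-\beta})\,Q_{s^*}(T)=O(\lambda^{-\beta})\,RK(T).$$
By Lemma 5, the load of EL at $T$ is at most
$$2^{\alpha-1}\big(Q_g(T)+Q_h(T)\big)=O\big(\lambda^{-\beta}+\lambda^\beta\log\tau\big)RK(T).$$
Since $T$ was arbitrary, EL needs rate at most $cR$, where $c=O(\sqrt{\log\tau})$.

If $R$ is not given, we use doubling. When a job arrives, put it in group $i\in\mathbb Z$ if the optimal rate of all jobs seen so far, including this one, lies in $[2^{i-1},2^i)$. Group $i$ has a schedule of rate at most $2^i$. Run a separate copy of EL on it with $R=2^i$, and add the speeds of the copies.

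By Minkowski's inequality, $R(\cdot)^{1/\alpha}$ is subadditive. Every nonempty group has $2^i\le2R^*$. So the combined schedule needs rate at most
$$\Big(\sum_{i:\,2^i\le2R^*}(c\,2^i)^{1/\alpha}\Big)^\alpha=O(c)\,R^*. \qquad\square$$

## 5 A Lower Bound for Online Algorithms

We now show that Theorem 2 cannot be improved. The adversary releases a job of level $1/n$, waits until the algorithm works on it, and then continues on a smaller time scale. If the algorithm works early, it gains load $\Omega(1/n)$, while the adversary defers the job until the game is over. If the algorithm works late, it gains load $\Omega(1)$, while the adversary spreads the job evenly and gains only $O(1/n)$.

**Theorem 3.** *For a diffusion battery, every online algorithm, deterministic or randomized, has competitive ratio $\Omega(\sqrt{\log\tau})$. This holds even if the algorithm is told a rate $R$ at which the instance is feasible, and is compared only with $R$.*

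*Proof.* We may assume that $\tau$ is large. For an integer $m\ge1$, let
$$n=2^{m\beta},\qquad L=\lceil n^2+(n+3)(m+3)\rceil .$$
Take the largest $m$ with $2^L\le\tau$. Then $n=\Theta(\sqrt{\log\tau})$. We first consider a deterministic algorithm.

*The instance.* The game has rounds $j=1,2,\dots$. Round $j$ begins with the release of job $j$, which has a window of length $y_j$ and size $w_j=(y_j^\beta/n)^{1/\alpha}$. We start with $r_1=y_1=2^L$.

For $i=1,\dots,m$, *phase* $i$ of the round is the interval $[d_j-2^{1-i}y_j,\;d_j-2^{-i}y_j]$. The *final phase* is $[d_j-2^{-m}y_j,\,d_j]$.

- If the algorithm does at least $w_j/(4i^2)$ work in some phase $i\le m$, the round stops at the end of the first such phase. We call the round *early* and set $i_j=i$.
- Otherwise the round stops at $d_j$. We call it *late* and set $i_j=m$.

Let $t_j$ be the time at which round $j$ stops. In both cases, its last phase has length $x_j=2^{-i_j}y_j$. The next job has $r_{j+1}=t_j$ and $y_{j+1}=x_j/8$.

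The game ends as soon as there have been at least $n$ late rounds, or the sum of $i_j+3$ over the early rounds is at least $n^2$. Let $T$ be the time at which it ends.

There are at most $n+1$ late rounds, and the sum of $i_j+3$ over all rounds is at most $n^2+(n+2)(m+3)$. So each $y_j$ is a power of two that is at least $2^m$, and all release times and deadlines are integers. Since $y_{j+1}\le y_j/16$, the time $T$ and the windows of all jobs after $j$ lie in
$$[t_j,\;t_j+x_j/4]. \tag{7}$$
In particular, $T\le3y_1$. Note also that
$$w_j^\alpha/x_j^\beta=2^{i_j\beta}/n\le1, \tag{8}$$
with equality for late rounds.

*The adversary's schedule.* The job of a late round is spread evenly over its whole window, where it has level $1/n$. These windows do not overlap, and they end by $T$. By Lemma 2(a), together they contribute $O(1)$ to the load at any time.

The job of an early round has $d_j=t_j+x_j$, and is spread evenly over $S_j=[t_j+x_j/2,\,d_j]$. By (8), its level there is at most $2^\beta$. By (7), $S_j$ starts at least $|S_j|/2$ after $T$ and after the windows of all later jobs. So Lemma 2(b) applies to these intervals, taken in order of decreasing $j$.

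The load of this schedule is therefore zero before time $y_1$, and never exceeds a constant $C$ that depends only on $\alpha$ and $\gamma$. The rate $R=C/K(y_1)$ is feasible, and it can be announced in advance. It is also feasible for the jobs released up to any moment of the game, as we see by treating the current round as late. So the algorithm is obliged to meet every deadline.

*The algorithm's load.* The last phases of the rounds do not overlap. By (7), the last phase of round $j$ lies in $[T-2x_j,T]$, and $2x_j\le\tau$. If the algorithm does work $\theta w_j$ in this phase, then by Lemma 1 and (8) the phase contributes at least $2^{-\gamma}\theta^\alpha2^{i_j\beta}/n$ to the load at $T$.

In a late round, $\theta\ge1-\sum_{i\ge1}1/(4i^2)>1/2$, so the contribution is $\Omega(1)$. In an early round, $\theta\ge1/(4i_j^2)$. The contribution is then $\Omega((i_j+3)/n)$, because $2^{i\beta}i^{-2\alpha}/(i+3)$ is bounded away from zero for $i\ge1$.

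Whichever condition ends the game, the load at $T$ is $\Omega(n)$. Since $K(T)\le3K(y_1)$, the algorithm needs rate $\Omega(n)R$.

For a randomized algorithm, play the game against its expected speed $\bar s(t)$. This depends only on the jobs released by time $t$, and it does at least $w_j$ work in the window of job $j$. The argument used nothing else about the algorithm. We obtain a fixed instance on which, by Jensen's inequality, $\mathbb E\,Q_s(T)\ge Q_{\bar s}(T)=\Omega(n)$. □

## 6 A Leaky Battery

Not every battery with a fading memory behaves in this way. In this section $k(u)=e^{-\kappa u}$, so that $Q_s'=s^\alpha-\kappa Q_s$ and $K'=1-\kappa K$. As in the analysis of YDS in [3], we split the schedule at power $R$. The additional step is an invariant that carries the comparison with OPT from one fast interval to the next.

**Theorem 4.** *For every leaky battery, YDS is a 2-approximation for the recharge rate.*

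*Proof.* Let OPT be any schedule, with speed $s^*$, power $P^*$ and rate $R=R(s^*)$. Let $P$ be the power of YDS. Call a maximal interval on which $P>R$ *fast*.

The jobs that YDS runs in a fast interval have their windows inside it. So OPT uses at least as much energy there as YDS does. Otherwise we could lower the total energy of YDS by copying OPT on those jobs.

Let $D(t)=\int_0^te^{-\kappa(t-u)}(P(u)-R)^+du$. The load of YDS is at most $RK+D$, so it suffices to show that $z=RK-D$ is nonnegative. Let $z^*=RK-Q_{s^*}\ge0$. Then $z(0)=z^*(0)=0$, and
$$z'=R-(P-R)^+-\kappa z,\qquad (z^*)'=R-P^*-\kappa z^* .$$

Outside the fast intervals we have $(z-z^*)'\ge-\kappa(z-z^*)$, so the inequality $z\ge z^*$ is preserved there. Now let $[t_1,t_2]$ be a fast interval with $z(t_1)\ge z^*(t_1)$. On this interval $z'\ge-(P-R)$, because $\kappa z\le\kappa RK\le R$. Also $(z^*)'\le-(P^*-R)$. Hence, for every $t\in[t_1,t_2]$,
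$$z(t)\ \ge\ z(t_1)-\int_{t_1}^{t_2}(P-R)\ \ge\ z^*(t_1)-\int_{t_1}^{t_2}(P^*-R)\ \ge\ z^*(t_2)\ \ge\ 0 .$$
So $z$ is nonnegative on the interval, and $z\ge z^*$ holds again at its end. The theorem follows by induction over the fast intervals. □

Under Newton's law with cooling rate $\kappa$, the temperature of a processor that starts at the ambient temperature $0$ is proportional to $Q_s$ [4].

**Corollary 1.** *Under Newton's law of cooling, YDS is a 2-approximation for maximum temperature.*

*Proof.* Shift all jobs forward by $t_0$. This does not change the maximum load of any schedule, and afterwards
$$K(t_0)R(s)\le\max_TQ_s(T)\le R(s)/\kappa .$$
By Theorem 4, the ratio for temperature is at most $2/(\kappa K(t_0))$. This tends to 2 as $t_0\to\infty$. □

**Observation 1.** *In Theorem 4 and Corollary 1, no constant smaller than 2 holds for all $\kappa$.*

*Proof.* We adapt the two-job example of [3]. Let $\kappa=1$ and let $N$ be a large integer. Job 1 has window $[0,N^2]$ and size $N^2$. Job 2 has window $[N,N+1/N]$, and its size is such that it needs one unit of energy at constant speed.

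YDS has power at least 1 before time $N$, and at least $N$ in the window of job 2. So its load at time $N+1/N$ is at least $2-o(1)$.

Another schedule runs job 2 at constant speed in its window and job 1 at constant speed in $[2N,N^2]$. Its load is zero before time $N$ and never exceeds $1+o(1)$. Since $1-e^{-N}\le K\le1$ after time $N$, the ratio tends to 2 for both objectives.

Multiplying all times and sizes by $N$ and taking $\kappa=1/N$ makes the release times and deadlines integers. □
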